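# Noise-Free Differential Privacy by Sample Erasure in Compressed Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when compression and erasure, without added noise, can make the whole run of a distributed algorithm differentially private. We show that any $b$-bit message computed from a batch of samples can be released exactly, with $(\epsilon,\delta)$-differential privacy, after erasing at most $\lceil 14b/(\delta\lambda)\rceil$ suitably chosen samples, where $\delta>0$ and $\lambda=\min\{1,\epsilon+\delta\}$. This number does not depend on the batch size. For the worst message it is optimal up to a constant when $\delta\le 1/16$, $b\ge 3000\ln(1/\delta)$ and the batch is large. Moreover, any algorithm with $b$ bits of memory can privately publish a state at each of $T$ iterations, each state being exact for some set of $\mathcal O(b\log^2T/(\delta\lambda))$ erased samples. For smooth nonconvex problems whose gradient noise has a bounded moment of order $p>2$, we obtain a private algorithm for $n$ agents that works with every compressor in a general class with relative and absolute errors. Its rate is $\mathcal O(1/\sqrt{nT})$, and $\mathcal O(1/(nT))$ under the Polyak–Łojasiewicz (P–Ł) condition with known constant. As $T\to\infty$, the leading constants do not depend on the privacy level, the compressor or the graph. The erasure rule takes exponential time, and we show that black-box rules need exponentially many evaluations to improve substantially on random erasure.

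## I. Introduction

In distributed stochastic optimization, $n$ agents minimize the average of their cost functions. Each agent uses its own samples and talks only to its neighbors. The benchmark is linear speedup: after $T$ iterations, the error should match that of one machine with $nT$ samples, which is $\mathcal O(1/\sqrt{nT})$ for smooth nonconvex costs [2], [3]. Since bandwidth is scarce, messages are usually compressed. The speedup survives both unbiased [4] and biased [5] compression.

Messages also expose the samples behind them. The usual remedy is differential privacy through additive noise [6], [7]. A compressor already discards information, so several authors have tried to obtain privacy from it with no further noise. Wang and Başar [8] and Huo *et al.* [9] did so for particular random quantizers.

Xie *et al.* [1] sought a method for a general class of compressors. They replace each compressed message by zero with probability $q$, and state that their algorithm RCP-SGD is then $(0,1-q)$-differentially private. This protects one message, but it does not protect the run. The agent's state remembers the sample and transmits it later (Remark 2). Erasing *samples* at random repairs the guarantee, but then $\delta=1-q$ forces the agent to discard all but a $\delta$ fraction of its data. The question behind [1] therefore remains: can erasure make an arbitrary compressed algorithm private while keeping almost all of the data?

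The closest results come from black-box private computation. A function can be released exactly if it is constant on a neighborhood of the dataset [10]. Real-valued functions can be released up to their variation over large subsets of the data, as shown by Fang *et al.* [11] for monotone functions and by Linder *et al.* [12] in general. These two methods use the order of the real line, and their output need not be a value that the function takes on any subset. The reduction in [13] handles vectors, but requires robustness to arbitrary corruptions. Soloff *et al.* [14] showed that subsampling stabilizes any bounded algorithm with respect to an *average* sample, whereas privacy concerns the *worst* one.

We answer the question by choosing the erased samples according to the data. The contributions are as follows.

1. For every $b$-bit function of a batch, erasing at most $\lceil 14b/(\delta\lambda)\rceil$ samples makes its exact value $(\epsilon,\delta)$-differentially private (Theorem 3). No structure is assumed. The bound is optimal up to a constant for $\delta\le1/16$, $b\ge3000\ln(1/\delta)$ and large batches (Theorem 4). In this range, the worst-case price of the $(0,\delta)$-privacy sought in [1] is $\Theta(b/\delta^2)$ samples.

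2. The guarantee extends to the whole run of any algorithm with finite memory. If the algorithm works in batches, it runs unchanged on thinned data (Theorem 5). If it communicates at every iteration, each published state omits only $\mathcal O(b\log^2T/(\delta\lambda))$ samples, although the omitted set changes with time (Theorem 6).

3. Under the assumptions of [1] and a noise moment of order $p>2$, we obtain whole-run privacy with linear speedup for every compressor in the class of [1]. For a fixed problem and $T\to\infty$, privacy does not affect the leading constant (Theorems 1 and 2). Under the P–Ł condition with known constant, each agent erases only $\mathcal O(\log^2T)$ samples.

4. We identify two situations in which $\delta=1-q$ is essentially the best possible (Theorem 7). One is a black-box rule with far fewer than $2^{b/2}$ evaluations. The other is an interactive algorithm with unrestricted memory whose messages must all agree with one erased set.

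Section II formulates the problem. Section III presents the algorithm and its convergence, Section IV develops the privacy results, and Section V concludes. The proofs are in the appendices.

*Notations:* $[B]=\{1,\dots,B\}$, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the all-one vector, and $\Pi$ is the projection onto the unit ball. For a vector $w$ indexed by a finite set, $w(V)=\sum_{y\in V}w(y)$. The Bhattacharyya coefficient of two distributions is $\mathrm{BC}(\pi,\pi')=\sum_y\sqrt{\pi(y)\pi'(y)}$. Throughout, $b$ is a positive integer, $\epsilon\in[0,\infty)$, $\delta\in(0,1)$, and
$$\lambda=\min\{1,\epsilon+\delta\}.$$

## II. Preliminaries and Problem Formulation

### A. Distributed Stochastic Optimization

The agents start from a common point $x_0$ and solve
$$\min_{x\in\mathbb R^d}f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}[F_i(x,\xi)].$$
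In one iteration, an agent may draw one fresh sample and broadcast one compressed vector to its neighbors.

**Assumption 1.** The communication graph is undirected and connected, and each $\nabla f_i$ is $L_f$-Lipschitz.

**Assumption 2.** All samples are independent. There are $\sigma,\sigma_p>0$ and $p\in(2,4]$ such that, for all $i$ and $x$, the noise $\zeta=\nabla F_i(x,\xi)-\nabla f_i(x)$ satisfies
$$\mathbb E\zeta=0,\qquad \mathbb E\|\zeta\|^2\le\sigma^2,\qquad \mathbb E\|\zeta\|^p\le\sigma_p^p.$$

**Assumption 3.** With $f^*=\inf f$, we have $f(x_0)-f^*\le\Delta$ for some $\Delta\in(0,\infty)$.

**Assumption 4** (P–Ł condition). For some $\nu\in(0,L_f]$ and all $x$, $\|\nabla f(x)\|^2\ge2\nu(f(x)-f^*)$.

*Remark 1.* Apart from the $p$-th moment, these are the assumptions of [1]. Neither the gradients nor their dissimilarity across agents need be bounded. The extra moment is natural here: with only a bounded variance, the minimax error of $(0,\delta)$-private mean estimation already grows by a factor of order $1/\delta$ [15]. The privacy results use none of Assumptions 1–4.

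### B. Differential Privacy and Compression Method

**Definition 1** (Adjacency). Two batches, or two streams of samples, are adjacent if they differ in one position.

An *environment* of an agent is any rule, possibly randomized, that generates the messages the agent receives from those it has already sent. It models all the other agents together with their data.

**Definition 2** (Differential privacy). A random output $\mathbb M$ is $(\epsilon,\delta)$-differentially private if, for all adjacent inputs $X,X'$ and all events $\mathcal H$,
$$\mathbb P\{\mathbb M(X)\in\mathcal H\}\le e^\epsilon\,\mathbb P\{\mathbb M(X')\in\mathcal H\}+\delta.\tag{1}$$
The *run* of an agent is $(\epsilon,\delta)$-differentially private if (1) holds for the sequence of all its messages, in every environment.

We use the class of compressors studied in [1].

**Assumption 5.** There are $\varphi\in(0,1]$, $r>0$ and $\sigma_{\mathcal C}\ge0$ such that
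$$\mathbb E\|\mathcal C(x)/r-x\|^2\le(1-\varphi)\|x\|^2+\sigma_{\mathcal C}\quad\text{for all }x\in\mathbb R^d.$$

*Remark 2* (Erasing messages is not enough). Consider RCP-SGD [1] with $d=1$, $F_i(x,\xi)=\xi x$, and $\xi$ uniform on $\{-1,0,1\}$. Use the identity compressor, with its output replaced by zero with probability $q<1$. Let the initial state and all received messages be zero.

On the all-zero stream, the agent always sends zero. Now change one sample to $1$. The iterate moves to a nonzero value and stays there as long as the messages are erased. A nonzero message is therefore eventually sent with probability one, and (1) fails for every $\delta<1$. Thus [1, Theorem 4] does not hold for the run. Its proof assumes that a sample affects the message at only one time step.

We erase samples instead. For a batch $X=(\xi_1,\dots,\xi_B)$ and $S\subseteq[B]$, let $X_S$ be the batch with every entry outside $S$ replaced by a symbol $*$.

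**Definition 3** (Erasure rule). A *$b$-bit message map* is any measurable function $A$ from such partial batches to $\{0,1\}^b$. A *$k$-erasure rule* for $A$ examines $X$, draws a set $S$ with $|S|\ge B-k$, and releases $A(X_S)$. The set $S$ is not released.

This is the meaning of "noise-free": the released message is always the exact value of $A$ on the retained samples. Randomized maps are covered by fixing their random seed first.

## III. Compressed SGD with Sample Erasure

This section gives an algorithm whose convergence holds for *any* erasure rule within the stated budget. Section IV supplies a rule that makes it private.

### A. Algorithm Description

Let $\rho=1-\varphi/8$. By Lemma 1 in Appendix A, every compressor satisfying Assumption 5 has a finite set of outputs that, after a fixed rescaling, contains a point within distance $\rho$ of each point of the unit ball. We call these points *symbols*. Let $b_0$ be the number of bits needed to index one.

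As in [16], we compress residuals repeatedly. Given $\|u\|\le1$, set $u^0=u$. For $l=1,\dots,s$, let $c^l$ be the symbol nearest to $u^{l-1}$, with ties broken in a fixed order, and set $u^l=(u^{l-1}-c^l)/\rho$. Every $u^l$ lies in the unit ball. Hence the packet $(c^1,\dots,c^s)$ determines a vector
$$\mathcal Q_s(u)=\sum_{l=1}^s\rho^{l-1}c^l\quad\text{with}\quad\|\mathcal Q_s(u)-u\|\le\rho^s.\tag{2}$$

**Algorithm 1** (Compressed SGD with sample erasure)

*Input:* batch sizes $B_j\ge2$ and privacy parameters $\epsilon,\delta$. Put $a=2/(p-2)$.

For rounds $j=0,1,\dots$, each agent $i$ does the following.

1. Set
$$h_j=B_j^a\,(1+L_f\|x_j-x_0\|),\qquad s_j=\Big\lceil\frac{8(a+2)\ln B_j}{\varphi}\Big\rceil,\qquad k_j=\Big\lceil\frac{14\,b_0s_j}{\delta\lambda}\Big\rceil.$$
2. Draw a fresh batch $X$ of $B_j$ samples. For $S\subseteq[B_j]$, let $\bar g_S$ be the average of $\nabla F_i(x_j,\xi_t)$ over $t\in S$, with $\bar g_\emptyset=0$.
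3. Let $A(X_S)$ be the packet of $s_j$ symbols that encodes $\Pi(\bar g_S/h_j)$. Choose $S$ by a $k_j$-erasure rule and send $A(X_S)$. This packet represents $\hat g_{i,j}=h_j\mathcal Q_{s_j}(\Pi(\bar g_S/h_j))$.
4. Relay symbols until every agent holds all $n$ packets.
5. Set $g_j=\frac1n\sum_{i}\hat g_{i,j}$ and $x_{j+1}=x_j-g_j/L_f$.

One symbol reaches all agents within $n$ iterations. We therefore allot $B_j+n^2s_j$ iterations to round $j$.

### B. Convergence Analysis

In the next two theorems, $o(1)$ and $\mathcal O(\cdot)$ refer to $T\to\infty$ with the problem, the network, the compressor, $\epsilon$ and $\delta$ fixed.

**Theorem 1.** *Suppose Assumptions 1–3 and 5 hold. In Algorithm 1, let $B_j=\lceil\sigma\sqrt{T/(2nL_f\Delta)}\rceil$ for all $j$, and let $J$ be the number of rounds completed in $T$ iterations. Then*
$$\frac1J\sum_{j=0}^{J-1}\mathbb E\|\nabla f(x_j)\|^2\le(1+o(1))\sqrt{\frac{8L_f\Delta\sigma^2}{nT}},$$
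*and each agent erases $\mathcal O(\sqrt T\log T)$ samples.*

*Proof.* See Appendix B.

**Theorem 2.** *Suppose Assumptions 1–5 hold and $\nu$ is known. In Algorithm 1, let $B_j=\lceil2\beta^j\rceil$ with $\beta=(1-\nu/(2L_f))^{-1}$, and let $J$ be the number of rounds completed in $T$ iterations. Then*
$$\mathbb E[f(x_J)-f^*]\le(1+o(1))\,\frac{2L_f\sigma^2}{\nu^2nT},$$
*and each agent erases $\mathcal O(\log^2T)$ samples. The parameters do not depend on $T$.*

*Proof.* See Appendix B.

*Remark 3.* The constant in Theorem 1 is the one proved in [2] for centralized, uncompressed, nonprivate SGD with $nT$ samples. Privacy, the dimension, the compressor and the graph enter only the lower-order terms, which can be large at moderate $T$. Gaussian noise can also make the cost of privacy a lower-order term, for instance for Lipschitz losses [7], and it allows a much smaller $\delta$. Here no noise is added, and each packet is the deterministic encoding of a genuine minibatch gradient.

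### C. Proof Sketch

A packet has $\mathcal O(\log B)$ bits, so only $k=\mathcal O(\log B)$ of the $B$ samples are erased. Whichever ones are chosen, the batch average moves by $\mathcal O(kB^{1/p-1})$ in root mean square. For $p>2$, this is negligible against the sampling error $\sigma/\sqrt{nB}$. The public scale $h_j$ lets a packet of fixed length represent unbounded gradients. The usual descent inequality then gives both rates.

## IV. Erasing Samples Enables Differential Privacy

A natural plan is to find the influential samples and erase them. However, which samples are influential depends on the data, so this decision can itself reveal a sample. We instead assign weights to the possible messages, and require enough weight to survive every small set of erasures.

For a batch $X$ and a set $D\subseteq[B]$ with $|D|\le k$, let
$$V_X(D)=\{A(X_S):\ S\cap D=\emptyset,\ |S|\ge B-k\}.$$
This nonempty set consists of the messages that remain available when all of $D$ must be erased. It is a set-valued analogue of the monotonization in [12].

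**Definition 4** (Minimum-norm rule). Let $A$ be a $b$-bit message map and $k\ge1$. If $k\ge B$, erase every sample. Otherwise, put
$$K=2^b,\qquad\theta=(K+1)^{1/k},\qquad\phi_l=1+\theta+\dots+\theta^{k-l}\quad(0\le l\le k).$$
Let $w_X$ be the point of least Euclidean norm in the polyhedron
$$P_X=\big\{w\in[0,\infty)^K:\ w(V_X(D))\ge\phi_{|D|}\ \text{ for all }D\text{ with }|D|\le k\big\}.$$
Draw a message $y$ with probability $\pi_X(y)=w_X(y)^2/\|w_X\|^2$. Return any $S$ with $|S|\ge B-k$ and $A(X_S)=y$.

**Theorem 3.** *For every $b$-bit message map and every $k\ge1$, Definition 4 gives a $k$-erasure rule, and its output distributions on adjacent batches satisfy*
$$\mathrm{BC}(\pi_X,\pi_{X'})\ge(2^b+1)^{-2/k}\ge e^{-7b/(3k)}.\tag{3}$$
*In particular, the released message is $(\epsilon,\delta)$-differentially private whenever $k\ge14b/(\delta\lambda)$.*

*Proof.* See Appendix C.

*Remark 4.* Suppose a fraction $q$ of the batch may be erased. Random erasure gives $(0,1-q)$-differential privacy. Theorem 3 gives $(0,\delta)$-differential privacy with $\delta=\sqrt{14b/(qB)}$, which tends to zero as the batch grows. Compression is what produces this gain, since the message length is the only property of $A$ that is used.

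The rule depends on $\epsilon$ and $\delta$ only through $k$. The next theorem shows that it is optimal along the whole trade-off curve.

**Theorem 4.** *Let $\epsilon\ge0$, $\delta\le1/16$ and $b\ge3000\ln(1/\delta)$. For every sufficiently large $B$, there is a $b$-bit message map on binary batches of size $B$ for which no $k$-erasure rule with*
$$k\le\frac{b}{6144\,\delta\lambda}$$
*is $(\epsilon,\delta)$-differentially private.*

*Proof.* See Appendix D.

*Remark 5.* In this range, the price is $\Theta(b/\delta^2)$ for $\epsilon\le\delta$, $\Theta(b/(\epsilon\delta))$ for $\delta\le\epsilon\le1$, and $\Theta(b/\delta)$ for $\epsilon\ge1$. Erasure alone therefore cannot give a cryptographically small $\delta$ for all message maps. For $\lambda\le1/8$, our example uses a batch of size exponential in $b/\lambda^2$.

The hard map can be realized as a gradient compressor. Give sample $t$ the scalar gradient $(1+\xi_t)3^{-t}$. The base-3 digits of the sum of the retained gradients then determine $X_S$, so $A$ is a quantizer of that sum. Place its outputs in $[0,1]$ and extend it by the identity outside $[0,1]$. The result satisfies Assumption 5 with $r=\varphi=\sigma_{\mathcal C}=1$.

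Remark 2 shows that the obstacle to whole-run privacy is the agent's memory. We therefore apply the rule to the state update. Say that an algorithm *works in rounds* if, in round $j$, it computes a $b_j$-bit state from its earlier states, the messages received so far and a fresh batch. Everything it sends must be a function of its states and the received messages.

**Theorem 5.** *Suppose an algorithm works in rounds, and apply the minimum-norm rule to its $j$-th state update with $k_j=\lceil14b_j/(\delta\lambda)\rceil$. Then its whole run, finite or infinite, is $(\epsilon,\delta)$-differentially private. In particular, this holds for every agent in Algorithm 1 when step 3 uses the minimum-norm rule.*

*Proof.* See Appendix E.

Batches are not essential. Say that an algorithm *has $b$ bits of memory* if its state $u_t\in\{0,1\}^b$ starts from a fixed $u_0$ and evolves as
$$u_t=\Phi_t(u_{t-1},\xi_t,M_t).\tag{4}$$
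Here $M_t$ lists the messages exchanged before iteration $t$, and the next message sent is a function of $u_t$ and $M_t$. The update $\Phi_t(u,*,M)$ for an erased sample may be defined arbitrarily, for example by using a zero gradient. Finite-precision implementations of error feedback, gradient tracking and RCP-SGD all have this form.

**Theorem 6.** *Consider any algorithm with $b$ bits of memory and any horizon $T$, and let $H=\lfloor\log_2T\rfloor+1$. There is a procedure that publishes a state $y_t$ at each iteration $t\le T$, using only $\xi_1,\dots,\xi_t$ and the public history, with the following properties.*

1. *The sequence $(y_t)$, and hence the messages computed from it, is $(\epsilon,\delta)$-differentially private in every environment.*
2. *Each $y_t$ is exactly the state that (4) reaches with the same $M_1,\dots,M_t$ after erasing at most $H\lceil14bH/(\delta\lambda)\rceil$ of the first $t$ samples.*

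*Over an infinite horizon, the same holds with $\mathcal O(b\log^3(2t)/(\delta\lambda))$ erased samples at time $t$.*

*Proof.* See Appendix E.

*Remark 6.* The procedure stores past samples and revises its erasures, so the erased set depends on $t$. This is unavoidable: if the state is simply the latest sample, a single erased set would expose every retained sample. Theorem 6 concerns privacy and exactness. Whether a particular algorithm still converges under such revisions is a separate question.

The first example in Appendix D can be computed with $b$ bits of memory. Thus, in the range of Theorem 4 and for $\epsilon$ bounded away from zero, Theorem 6 is optimal up to a factor $\mathcal O(\log^2T)$.

Finally, we describe when the value $\delta=1-q$ from [1] is the right one. It is always attained by erasing a uniformly random fraction $q$ of the samples at the outset.

**Theorem 7.** *Let $\epsilon\ge0$ be arbitrary, and consider binary batches of size $B$.*

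1. *Suppose a $k$-erasure rule accesses the message map only through at most $Q$ evaluations, including the released one. If it is $(\epsilon,\delta)$-differentially private for every $b$-bit map, then $\delta\ge1-k/B-Q^2/2^b$.*
2. *Let $q,\gamma\in(0,1)$, and let $m\ge\ln(2B)/(2\gamma^2)$ be a divisor of $B$. There is a protocol of $\mathcal O(m)$ bits, in which the agent sends, receives and sends again, with the following property. If an implementation is $(\epsilon,\delta)$-differentially private and its two messages always agree with one set $S$ of size at least $(1-q)B$, then $\delta\ge1-q-\gamma$.*

*Proof.* See Appendix F.

*Remark 7.* The minimum-norm rule evaluates $A$ on all large sub-batches and solves a quadratic program in $2^b$ variables, so it is not a practical method. The first part shows that an exponential cost is inherent in treating the compressor as a black box. The second part shows that, in Theorem 5, the number of stored bits cannot be replaced by the number of transmitted bits.

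## V. Conclusion

Erasure can make any finite message differentially private without added noise, provided that samples are erased and that they are chosen according to the data. For small $\delta$, large batches and $b$ at least a constant multiple of $\log(1/\delta)$, the worst-case price is $\Theta(b/(\delta\lambda))$ samples. The guarantee extends to whole runs of finite-memory algorithms. With a noise moment of order above two, it is compatible with linear speedup at an unchanged leading constant.

Three questions remain open: the correct dependence on $T$ in Theorem 6, the price of $(0,\delta)$-privacy for batches of polynomial size, and efficient rules for structured compressors.

## Appendix A. Supporting Lemmas

We use Hoeffding's inequality [21] in the following form. A sum of $N$ independent variables in $[-1,1]$ deviates from its mean by at least $u$, in a given direction, with probability at most $e^{-u^2/(2N)}$. The same bound holds for sampling without replacement.

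**Lemma 1.** *Under Assumption 5, let $R=\max\{1,\sqrt{2\sigma_{\mathcal C}/\varphi}\}$. There are at most $(17/\varphi)^d$ possible outputs of $\mathcal C$ such that, after division by $rR$, every point of the unit ball is within $1-\varphi/8$ of one of them.*

*Proof.* For $\|u\|\le1$, Assumption 5 gives $\mathbb E\|\mathcal C(Ru)/(rR)-u\|^2\le1-\varphi/2$. Some rescaled output is therefore within $1-\varphi/4$ of $u$. Choose one such output for each point of a $(\varphi/8)$-net of the unit ball. There is such a net with at most $(1+16/\varphi)^d$ points. ∎

**Lemma 2.** *If $\mathrm{BC}(\pi,\pi')\ge e^{-\eta}$ with $\eta\le\delta\lambda/6$, then $\pi(\mathcal H)\le e^\epsilon\pi'(\mathcal H)+\delta$ for every event $\mathcal H$.*

*Proof.* Suppose first that $\epsilon\le2\delta$, so that $\eta\le\delta^2/2$. By the Cauchy–Schwarz inequality, the total variation distance is at most $\sqrt{1-\mathrm{BC}^2}\le\sqrt{2\eta}\le\delta$.

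Now suppose $\epsilon>2\delta$, so that $\lambda\le\frac32\min\{1,\epsilon\}$. With $\alpha=e^\epsilon$, we have
$$\alpha(u-v)^2-(\alpha-1)(u^2-\alpha v^2)=(u-\alpha v)^2\ge0.$$
Take $u=\sqrt{\pi(y)}$ and $v=\sqrt{\pi'(y)}$, and sum over $y\in\mathcal H$. Since $\sum_y(\sqrt{\pi(y)}-\sqrt{\pi'(y)})^2=2(1-\mathrm{BC})\le2\eta$, we obtain
$$\pi(\mathcal H)-e^\epsilon\pi'(\mathcal H)\le\frac{2\eta}{1-e^{-\epsilon}}\le\frac{4\eta}{\min\{1,\epsilon\}}\le\delta.\qquad∎$$

**Lemma 3.** *Let an agent publish finite-valued outputs $y_1,y_2,\dots$, and fix two adjacent streams. Suppose that, for every public history, the two conditional distributions of $y_t$ have Bhattacharyya coefficient at least $e^{-\eta_t}$. If $\sum_t\eta_t\le\delta\lambda/6$, then the whole sequence satisfies (1) for these streams in every environment.*

*Proof.* By averaging, it suffices to treat a deterministic environment. The public history is then a function of the earlier outputs. Let $\pi_t,\pi_t'$ be the two distributions of $(y_1,\dots,y_t)$. Summing over $y_t$ first gives
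$$\mathrm{BC}(\pi_t,\pi_t')\ge e^{-\eta_t}\,\mathrm{BC}(\pi_{t-1},\pi_{t-1}').$$
Lemma 2 now yields (1) for every event that depends on finitely many outputs. Any other event can be approximated by such events under the sum of the two laws, so (1) holds for it too. ∎

## Appendix B. The Proofs of Theorems 1 and 2

Let $e_j=g_j-\nabla f(x_j)$.

**(i) The error in one round.** Condition on the history before round $j$, and write $\mathbb E_j$ for the conditional expectation. We drop the index $j$ from $B,h,s,k$. Since $k=\mathcal O(\log B)$ and $a\ge1$, there is a constant $B_*$ such that, for $B\ge B_*$, we have $k<B$ and
$$\|\nabla f_i(x_j)\|\le\|\nabla f_i(x_0)\|+L_f\|x_j-x_0\|\le h/2\quad\text{for all }i.$$

Fix an agent. Let $\zeta_1,\dots,\zeta_B$ be its gradient noises, let $\bar\zeta$ be their average, and put $\bar g=\nabla f_i(x_j)+\bar\zeta$. The projection $\Pi$ is nonexpansive, and $\rho^s\le B^{-a-2}$. Hence (2) gives
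$$\|\hat g_{i,j}-\bar g\|\le B^{-2}(1+L_f\|x_j-x_0\|)+\|\bar g_S-\bar g\|+(\|\bar\zeta\|-h/2)_+.$$

With $D=[B]\setminus S$, we have $\bar g_S-\bar g=\frac{|D|}{B}(\bar g_S-\bar g_D)$. Whichever set the rule chooses, it follows that
$$\|\bar g_S-\bar g\|\le\frac{2k}{B}\max_t\|\zeta_t\|,\qquad\text{where}\quad\big(\mathbb E_j\max_t\|\zeta_t\|^2\big)^{1/2}\le B^{1/p}\sigma_p.$$
Since $h^{p-2}\ge B^2$, Jensen's inequality gives
$$\mathbb E_j(\|\bar\zeta\|-h/2)_+^2\le(2/h)^{p-2}\,\mathbb E_j\|\bar\zeta\|^p\le4\sigma_p^pB^{-2}.$$

The average of $\bar\zeta$ over the agents has second moment at most $\sigma^2/(nB)$. By Minkowski's inequality,
$$\big(\mathbb E_j\|e_j\|^2\big)^{1/2}\le\frac{\sigma}{\sqrt{nB}}+2k\sigma_pB^{1/p-1}+\frac{2\sigma_p^{p/2}}{B}+\frac1{B^2}+\frac{L_f\|x_j-x_0\|}{B^2}.$$
The three middle terms are $o(B^{-1/2})$. Apply $(u+v)^2\le(1+1/B)u^2+(1+B)v^2$, with $v$ equal to the last term. This gives
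$$\mathbb E_j\|e_j\|^2\le(1+\omega(B))\frac{\sigma^2}{nB}+\frac{2L_f^2\|x_j-x_0\|^2}{B^3},\tag{5}$$
where $\omega$ is deterministic and $\omega(B)\to0$ as $B\to\infty$. Enlarge $B_*$ so that $\omega(B)\le1$ for $B\ge B_*$.

**(ii) The distance from $x_0$.** Smoothness gives
$$f(x_{j+1})\le f(x_j)-\frac{1}{2L_f}\|\nabla f(x_j)\|^2+\frac1{2L_f}\|e_j\|^2.\tag{6}$$
Summing (6), we obtain
$$\sum_{l<j}\|\nabla f(x_l)\|^2\le2L_f\Delta+\sum_{l<j}\|e_l\|^2.\tag{7}$$
Consequently,
$$L_f^2\|x_j-x_0\|^2\le j\sum_{l<j}\|g_l\|^2\le4j\Big(L_f\Delta+\sum_{l<j}\|e_l\|^2\Big).$$
Put $W_j=L_f\Delta+\sum_{l<j}\mathbb E\|e_l\|^2$. For $B_j\ge B_*$, (5) yields
$$W_{j+1}-W_j=\mathbb E\|e_j\|^2\le(1+\omega(B_j))\frac{\sigma^2}{nB_j}+\frac{8j}{B_j^3}W_j.\tag{8}$$

In Theorem 1, for large $T$, all rounds have the same batch size $B\ge B_*$, and $J=(1+o(1))T/B=\mathcal O(B)$. In Theorem 2, $B_j$ grows geometrically. The finitely many rounds with $B_j<B_*$ have bounded errors, because $\|g_j\|\le2h_j$.

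In both cases, $j=\mathcal O(B_j)$ for $j<J$, and the sums $\sum_{j<J}B_j^{-1}$ and $\sum_{j<J}jB_j^{-3}$ are bounded uniformly in $T$. Iterating (8) therefore shows that $W_j$ is uniformly bounded. Substituting this back into (8) gives
$$\mathbb E\|e_j\|^2\le(1+o(1))\frac{\sigma^2}{nB_j}\quad\text{as }B_j\to\infty.\tag{9}$$

**(iii) Theorem 1.** By (7) and (9),
$$\frac1J\sum_{j<J}\mathbb E\|\nabla f(x_j)\|^2\le(1+o(1))\Big(\frac{2L_f\Delta B}{T}+\frac{\sigma^2}{nB}\Big).$$
For the chosen $B$, each term in the parentheses equals $(1+o(1))\sigma\sqrt{2L_f\Delta/(nT)}$. Each agent erases at most $(J+1)k=\mathcal O(\sqrt T\log T)$ samples.

**(iv) Theorem 2.** Put $U_j=2\beta^j\,\mathbb E[f(x_j)-f^*]$. By (6), (9) and Assumption 4,
$$U_{j+1}\le\beta\Big(1-\frac{\nu}{L_f}\Big)U_j+(1+o(1))\frac{\beta\sigma^2}{2L_fn}.$$
Since $1-\beta(1-\nu/L_f)=\beta\nu/(2L_f)$, we get $\limsup_jU_j\le\sigma^2/(\nu n)$. Round $J$ is unfinished at time $T$, so
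$$T\le\sum_{j\le J}(B_j+n^2s_j)=(1+o(1))\,2\beta^J\cdot\frac{2L_f}{\nu}.$$
These two bounds give the stated rate. Finally, $J=\mathcal O(\log T)$ and $k_j=\mathcal O(j+1)$, so each agent erases $\mathcal O(\log^2T)$ samples. ∎

## Appendix C. The Proof of Theorem 3

If $k\ge B$, the output does not depend on the batch. Assume $k<B$.

**(i) The rule is well defined.** Each $V_X(D)$ is nonempty, so $P_X$ is a nonempty closed convex set. It excludes the origin. Thus $w_X$ exists, is unique and is nonzero.

Every $V_X(D)$ is contained in $V_X(\emptyset)$. Setting the coordinates outside $V_X(\emptyset)$ to zero therefore preserves feasibility, and $w_X$ is supported on $V_X(\emptyset)$. So the sampled message equals $A(X_S)$ for some $S$ with $|S|\ge B-k$.

**(ii) The solution for an adjacent batch is almost feasible.** Let $X$ and $X'$ differ at position $t$, and write $w=w_X$ and $w'=w_{X'}$. We claim that
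$$\theta w'+\mathbf 1\in P_X.\tag{10}$$
If $|D|=k$, the constraint holds because $\mathbf 1(V_X(D))\ge1=\phi_k$.

Let $|D|<k$. The two batches coincide once position $t$ is erased, so
$$V_X(D)\supseteq V_X(D\cup\{t\})=V_{X'}(D\cup\{t\}).$$
Hence $w'(V_X(D))\ge\phi_{|D\cup\{t\}|}\ge\phi_{|D|+1}$. It follows that
$$(\theta w'+\mathbf 1)(V_X(D))\ge\theta\phi_{|D|+1}+1=\phi_{|D|},$$
which proves (10).

**(iii) The two solutions are almost parallel.** Since $w$ is the projection of the origin onto $P_X$, we have $\langle w,v\rangle\ge\|w\|^2$ for every $v\in P_X$. By (10),
$$\theta\langle w,w'\rangle\ge\|w\|^2-\langle w,\mathbf 1\rangle.\tag{11}$$
The constraint for $D=\emptyset$ and the identity $\theta^k=K+1$ give
$$\langle w,\mathbf 1\rangle\ge\phi_0=\frac{\theta^{k+1}-1}{\theta-1}\ge\frac{K\theta}{\theta-1}.$$
The Cauchy–Schwarz inequality gives $\langle w,\mathbf 1\rangle^2\le K\|w\|^2$. Dividing this by the previous bound yields $\langle w,\mathbf 1\rangle\le(1-1/\theta)\|w\|^2$.

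Thus (11) implies $\langle w,w'\rangle\ge\theta^{-2}\|w\|^2$. By symmetry, $\langle w,w'\rangle\ge\theta^{-2}\|w'\|^2$ as well. Therefore
$$\mathrm{BC}(\pi_X,\pi_{X'})=\frac{\langle w,w'\rangle}{\|w\|\,\|w'\|}\ge\theta^{-2}=(2^b+1)^{-2/k}.$$
Since $2^b+1\le3^b$ and $2\ln3<7/3$, we obtain (3). If $k\ge14b/(\delta\lambda)$, then $7b/(3k)\le\delta\lambda/6$, and Lemma 2 completes the proof. ∎

## Appendix D. The Proof of Theorem 4

Both constructions split the batch into $m$ blocks and defeat every rule with $k\le m\ell$, for a suitable integer $\ell$. Such a rule leaves some block with at most $\ell$ erasures. We call the first such block *selected*. Samples beyond the $m$ blocks are ignored and held fixed. The message map is arbitrary wherever we do not define it.

**(i) The case $\lambda>1/8$.** Take $m=\lfloor1/(4\delta)\rfloor$ blocks of $2\ell$ samples each, where $\ell=\lfloor b/5\rfloor$. The message is the index of the selected block together with its contents in $\{0,1,*\}^{2\ell}$. Our assumption on $b$ gives $2m3^{2\ell}\le2^b$. So the message fits in $b$ bits. It can also be computed with $b$ bits of memory, by storing one block, its index and a flag.

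Every message displays at least $\ell$ of the $2m\ell$ samples. On any batch, some sample is therefore displayed with probability at least $1/(2m)\ge2\delta$. After that sample is flipped, its old value is displayed with probability zero. This contradicts (1) for every $\epsilon$. Finally,
$$m\ell\ge\frac{b}{80\delta}\ge\frac{b}{6144\,\delta\lambda}.$$

**(ii) A codebook for connected sets.** The case $\lambda\le1/8$ combines a correlation argument of the fingerprinting type [17] with the mod-2 homology cover of a graph, which is used in [18] for a different purpose. Join two points of $\{\pm1\}^N$ by an edge if they differ in one coordinate.

**Lemma 4.** *Let $N=4\ell$ and $\mu\in(0,1]$ satisfy $\mu^2N\ge32\ln(2N)$. There is a set $G\subseteq\{\pm1\}^N$ with $|G|\le e^{3\mu^2N}$ and the following property. For every connected subgraph with at most $\ell$ edges, some $v\in G$ satisfies $\langle v,z\rangle\ge\mu N/4$ at all of its vertices $z$.*

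*Proof.* Fix such a subgraph and one of its vertices $z^0$. Draw $v$ with independent coordinates, where $v_c=z^0_c$ with probability $(1+\mu)/2$.

Each of the at most $\ell+1$ vertices $z$ differs from $z^0$ in at most $\ell$ coordinates, so $\mathbb E\langle v,z\rangle\ge\mu N/2$. Also $\mathbb E\langle v,z^0\rangle=\mu N$. By Hoeffding's inequality, the event
$$\langle v,z\rangle\ge\mu N/4\ \text{ for all vertices }z,\qquad\langle v,z^0\rangle\le2\mu N$$
has probability at least $1-(\ell+2)e^{-\mu^2N/32}\ge1/2$. On this event, the density of $v$ with respect to the uniform distribution is
$$\prod_c(1+\mu v_cz^0_c)\le e^{\mu\langle v,z^0\rangle}\le e^{2\mu^2N}.$$
Thus a uniform vector works for this subgraph with probability at least $\frac12e^{-2\mu^2N}$.

The vertex set of each such subgraph is traced by a walk of $2\ell$ steps, with pauses allowed. So there are at most $2^N(N+1)^{2\ell}<e^{N^2}$ vertex sets. Draw $\lceil2N^2e^{2\mu^2N}\rceil\le e^{3\mu^2N}$ independent uniform vectors. For a given vertex set, they all fail with probability at most $e^{-N^2}$. A union bound completes the proof. ∎

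**(iii) The message map for $\lambda\le1/8$.** Here $\lambda=\epsilon+\delta$. Put
$$\mu=8\lambda,\qquad m=\lfloor\lambda/\delta\rfloor,\qquad\ell=\lfloor b/(24\mu^2)\rfloor,\qquad N=4\ell.$$
Then $b/12\le\mu^2N\le b/6$ and $2N\le b/\delta^2$. The assumptions on $b$ and $\delta$ imply $b\ge384\ln(b/\delta^2)$, so Lemma 4 applies. Moreover,
$$m|G|\le\frac{e^{b/2}}{\delta}\le2^b,\qquad m\ell\ge\frac{\lambda}{2\delta}\cdot\frac{b}{48\mu^2}=\frac{b}{6144\,\delta\lambda}.$$

Each block has one binary sample for every edge of the hypercube, so its contents form a set of edges. Fix a root vertex $o$. Say that a block *encodes* the vertex $z$ if the vertices of odd degree in this edge set form the symmetric difference $\{o\}\triangle\{z\}$. A block encodes at most one vertex, and the empty edge set encodes $o$.

Suppose two edge sets encode different vertices $z$ and $z'$, and agree outside a set $D$ of edges. Their symmetric difference lies in $D$ and has odd degree exactly at $z$ and $z'$. Each component of a graph has an even number of odd-degree vertices. Hence $z$ and $z'$ are connected by edges of $D$.

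Now define $A$. Let $I$ be the selected block and $D$ its set of erased edges, so that $|D|\le\ell$. By the previous paragraph, all vertices encoded by completions of this block lie in one component of the graph with edge set $D$. If there is such a vertex, output $(I,v)$, where $v$ is the first vector of $G$ that works for this component.

Consequently, if the blocks of $X$ encode $z_1,\dots,z_m$, every rule with $k\le m\ell$ releases a pair $(I,v)$ satisfying
$$\langle v,z_I\rangle\ge\mu N/4=2\lambda N.\tag{12}$$

**(iv) Privacy contradicts (12).** Let $X$ be uniform over the batches in which every block encodes a vertex. For $j\in[m]$ and $c\in[N]$, define
$$\alpha_{jc}^\pm=\mathbb P\{I=j,\ v_c=\pm z_{j,c}\}.$$

In block $j$, flip the sample on the edge that leaves $z_j$ in direction $c$. This changes one sample and reverses the sign of $z_{j,c}$. The operation is an involution on the set of batches under consideration, so it preserves the distribution of $X$. Applying (1) to each such pair and averaging gives
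$$\alpha_{jc}^+\le e^\epsilon\alpha_{jc}^-+\delta.$$

Put $\alpha^\pm=\frac1N\sum_{j,c}\alpha_{jc}^\pm$. Then $\alpha^++\alpha^-=1$, and (12) gives $\alpha^+-\alpha^-\ge2\lambda$. In particular, $\alpha^-\le1/2$. Using $e^\epsilon-1\le2\epsilon$, we conclude that
$$2\lambda\le\alpha^+-\alpha^-\le(e^\epsilon-1)\alpha^-+m\delta\le\epsilon+\lambda<2\lambda,$$
a contradiction. ∎

## Appendix E. The Proofs of Theorems 5 and 6

**(i) Theorem 5.** We may publish all states, since the messages are functions of them and of the received messages. Given the public history, the update in round $j$ is a fixed $b_j$-bit message map of the $j$-th batch.

Two adjacent streams differ in one batch. In that round, (3) bounds the conditional Bhattacharyya coefficient below by $e^{-\delta\lambda/6}$. In every other round the two conditional distributions coincide, because no unpublished state is carried forward. Lemma 3 applies.

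In Algorithm 1, take the state to be the agent's packet, which has $b_0s_j$ bits. The iterate $x_j$, the scale $h_j$ and all relayed symbols are functions of the packets sent and received.

**(ii) Theorem 6.** We use the dyadic intervals of the binary tree mechanism [19], [20]. That mechanism adds up partial sums. Here there is nothing to add, so we restart the algorithm from states that are already public.

Let $y_0=u_0$. For $t\ge1$, let $2^{l(t)}$ be the largest power of two dividing $t$, and put $t^-=t-2^{l(t)}$. Define a message map $A_t$ on the batch $(\xi_{t^-+1},\dots,\xi_t)$ as follows. Start from $y_{t^-}$, run (4) through iterations $t^-+1,\dots,t$ with the given erasures and the recorded messages, and output the final state.

Given the public history, $A_t$ is a fixed $b$-bit message map. Let $y_t$ be the output of the minimum-norm rule for $A_t$ with budget $k_{l(t)}$, where the $k_l$ are chosen below.

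The chain $t,t^-,(t^-)^-,\dots,0$ partitions $[t]$ into one interval of length $2^l$ for each nonzero binary digit $l$ of $t$. By induction along this chain, $y_t$ is the exact state at time $t$ after at most
$$\sum_{l\le\log_2t}k_l$$
erasures.

For each $l$, the intervals $(t^-,t]$ with $l(t)=l$ are disjoint. A changed sample therefore enters at most one map $A_t$ per level. At all other times, the conditional distributions of $y_t$ coincide. By (3) and Lemma 3, the sequence $(y_t)$ is private provided that
$$\sum_l\frac{7b}{3k_l}\le\frac{\delta\lambda}{6}.$$

For horizon $T$ there are $H$ levels, and we take $k_l=\lceil14bH/(\delta\lambda)\rceil$. For an infinite horizon, we take $k_l=\lceil14b(l+1)(l+2)/(\delta\lambda)\rceil$ and use $\sum_{l\ge0}\frac1{(l+1)(l+2)}=1$. Summing the budgets gives the two stated bounds. ∎

## Appendix F. The Proof of Theorem 7

**(i) Few evaluations.** Choose the following independently and uniformly:

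- a position $t\in[B]$;
- a function $c$ from partial batches to $\{0,1\}^{b-1}$;
- a function $\chi:\{0,1\}^{b-1}\to\{0,1\}$.

For a partial batch $Y$, let $e(Y)=1$ if $Y_t=1$, and $e(Y)=0$ otherwise. Define
$$A(Y)=\big(c(Y),\ \chi(c(Y))\oplus e(Y)\big).$$

Run the rule on the all-one batch. Until two distinct arguments receive the same value of $c$, the answers can be coupled with those of a uniformly random map that is independent of $t$. Such a collision has probability at most $\binom Q2 2^{1-b}\le Q^2/2^b$. Against the independent map, $t\in S$ with probability at least $1-k/B$.

Hence, for some fixed $t,c,\chi$, the released pair $(y,y')$ satisfies $y'\oplus\chi(y)=1$ with probability at least $1-k/B-Q^2/2^b$. This event is impossible when sample $t$ is changed to zero. The claim follows from (1).

**(ii) One erased set under interaction.** Call a partition of $[B]$ into blocks of size $m$ *balanced for $S$* if every block contains at least $(1-q-\gamma)m$ elements of $S$. Let $|S|\ge(1-q)B$. By Hoeffding's inequality, a uniformly random partition fails to be balanced for $S$ with probability at most $Be^{-2\gamma^2m}\le1/2$. There are at most $2^B$ such sets. A union bound therefore gives a list of $B+1$ partitions that contains a balanced one for each of them.

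The protocol has three steps.

1. The agent sends the index of the first partition that is balanced for its retained set $S$.
2. It receives the index of a block of this partition.
3. It sends the entries of $X_S$ in that block.

This uses $\mathcal O(m+\log B)=\mathcal O(m)$ bits.

Fix any batch. Consider the environment that holds a position $t$ and asks for the block containing $t$. Choose $t$ uniformly. Given everything the agent has seen, $t$ is uniform in the requested block. Since both messages agree with one set $S$, the second message displays at least $(1-q-\gamma)m$ samples of that block. This holds even if the agent postpones the choice of $S$ until after the request.

Thus, for some fixed $t$, the value of sample $t$ is displayed with probability at least $1-q-\gamma$. After that sample is flipped, its old value is displayed with probability zero. By (1), $\delta\ge1-q-\gamma$. ∎
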